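# Exponential Convergence Rates for SVM: Exact Condition and Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classification error of a support vector machine can approach its minimum exponentially fast. Cabannes and Vigogna proved this under a low-noise condition, a minimal mass condition and a source condition. Which of these are needed, and how large can the exponent be? We answer both questions for Matérn kernels, which include the exponential kernel. For bounded inputs, all three conditions can be removed: some fixed regularization gives an exponential rate if and only if the two Bayes classes are at positive distance. When the noise and mass conditions do hold, we determine the minimax exponent up to a constant factor, and show that support vector machines attain it. The Gaussian kernel attains it up to logarithmic factors. The main tool is a weighted energy inequality, which controls the estimator around one point at a time.

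## 1 INTRODUCTION

A classifier only has to get a sign right. It can therefore be exactly optimal after finitely many samples, while the real-valued function behind it is still inaccurate. This paper studies how likely that is for support vector machines (SVM).

Let $(X,Y)$ have law $\rho$ on $\mathbb R^D\times\{-1,1\}$, with marginal $\rho_X$ and conditional mean $\eta(x)=\mathbb E[Y\mid X=x]$. We exclude the trivial case where $\eta(X)=0$ almost surely. The risk $\mathcal R(f)=\mathbb P(f(X)\ne Y)$ is minimized by $f^*=\operatorname{sign}\eta$, with $\operatorname{sign}0=1$. For $y=\pm1$, define
$$\nu_y(A)=\mathbb E\big[(y\eta(X))_+\mathbf 1_{X\in A}\big],\qquad S_y=\operatorname{supp}\nu_y .$$
We call the closed sets $S_1$ and $S_{-1}$ the *Bayes classes*. Both labels may occur in each of them. The excess risk of a real-valued function $g$ is
$$\mathcal E(g)=\mathcal R(\operatorname{sign}g)-\mathcal R(f^*)=\sum_{y=\pm1}\nu_y\{\operatorname{sign}g\ne y\}.\tag{1}$$

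### 1.1 Support Vector Machines

Let $P_n$ denote the average over $n$ independent samples $(X_i,Y_i)$, and let $L(z,y)=(1-zy)_+$ be the hinge loss. Given $\lambda>0$ and a reproducing kernel Hilbert space $\mathcal H$, the SVM is
$$g_n=\operatorname*{arg\,min}_{g\in\mathcal H}\;P_nL(g(X),Y)+\lambda\|g\|_{\mathcal H}^2 .\tag{2}$$
We use kernels $K((x-x')/\sigma)$ with bandwidth $\sigma>0$ and $K(0)=1$, of two types.

- The *Matérn kernel* of order $s>D/2$ has Fourier transform proportional to $(1+|\xi|^2)^{-s}$. For $\sigma=1$, its space is the Sobolev space $H^s$, and its squared norm is a multiple of $\|g\|_s^2=\int(1+|\xi|^2)^s|\hat g(\xi)|^2d\xi$. The order $s=(D+1)/2$ gives the exponential kernel $e^{-|x|}$.
- The *Gaussian kernel* is $K(x)=e^{-|x|^2/2}$.

### 1.2 Exponential Convergence Rates

Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007) obtained exponential rates when $|\eta|$ is bounded away from zero and the target is regular. Under assumptions of this kind, the result was extended to stochastic gradient descent (Pillaud-Vivien et al., 2018) and to smooth multiclass losses (Vigogna et al., 2022). For nearest neighbors, exponential rates follow from the general bound of Chaudhuri and Dasgupta (2014). Yang et al. (2026) give near-exponential rates under a weaker noise condition.

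A nearest neighbor prediction is an explicit local average, whereas (2) couples all the samples through a non-smooth loss. Steinwart (2001) proved consistency of SVM for separated classes with a constant noise level, and Steinwart and Scovel (2007) proved polynomial rates. To our knowledge, the strongest exponential result for the hinge loss is that of Cabannes and Vigogna (2023). It uses the next two conditions.

**Assumption 1 (Low noise).** There are $c_0,p>0$ such that $\mathbb P(0<|\eta(X)|<t)\le c_0t^p$ for all $t>0$.

**Assumption 2 (Minimal mass).** Let $\mathcal X_y=\{x\in\operatorname{supp}\rho_X: y\eta(x)>0\}$. There are $c_1,r_0,d>0$ such that $\rho_X(\mathcal X_y\cap B(x,r))\ge c_1r^d$ for $y=\pm1$, $x\in\mathcal X_y$ and $r\le r_0$.

Their third hypothesis is a *source condition*: a kernel ball of $G$-Lipschitz functions must contain a function whose excess hinge risk is below a specified multiple of $G^{-d(p+1)/p}$. They conclude that the empirical minimizer over this ball has mean excess risk at most $2e^{-cn}$, and they state a corollary for the penalized form. Their proof gives an exponent $c$ of order $G^{-2d(p+1)/p}$.

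### 1.3 Contribution

We improve this theorem in its hypotheses and in its rate. Let $\delta$ denote the distance between the Bayes classes.

1. **No noise, mass or source condition.** With a Matérn kernel, exponential convergence holds whenever the Bayes classes are bounded and $\delta>0$ (Theorem 1). This includes every distribution on $\mathbb R^D\times\{-1,1\}$ covered by the earlier theorem.
2. **A converse.** If the classes touch, no fixed $\lambda$ and $\sigma$ give an exponential rate with a Matérn kernel (Theorem 2).
3. **The optimal exponent.** Under Assumptions 1 and 2, the minimax exponent is of order $\delta^{2d(p+1)/p}$. It becomes $\delta^{d(p+2)/p}$ when $\eta(X)\neq0$ almost surely. The same Matérn SVM attains both (Theorem 3), and the Gaussian SVM loses only logarithmic factors (Corollary 1). The earlier bound is worse by a power of $\delta$ (Section 2.4).

**Outline.** The usual analysis compares the objective (2) at $g_n$ with its value at a good function $f^\circ$. This costs $\lambda\|f^\circ\|_{\mathcal H}^2$, which accounts for the whole decision boundary even when a single prediction is of interest. We instead test the optimality of $g_n$ in the direction $w^2(f^\circ-g_n)$, where the weight $w$ decays away from the test point. The cost drops to $\lambda\|wf^\circ\|_{\mathcal H}^2$. We also obtain a bound on the norm of $wg_n$, which limits the oscillation of $g_n$ near the test point. A mistake at that point then forces a large hinge loss on a whole ball, and this is exponentially unlikely.

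The weights are borrowed from the theory of elliptic operators (Combes and Thomas, 1973; Agmon, 1982). In statistics, local perturbations were used to bound least-squares estimators in supremum norm by Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026).

## 2 OPTIMAL EXPONENTIAL CONVERGENCE OF SVM

Proofs are deferred to Appendix A. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$ and $D$ and may change between occurrences. Our working hypothesis is the following.

**Assumption 3 (Separation).** The sets $S_1$ and $S_{-1}$ are bounded and at distance at least $\delta>0$.

Two quantities will describe the rate. Neither imposes a further condition.

**Definition 1 (Local signal and admissible level).** The local signal at scale $r>0$ is
$$m(r)=\inf\{\nu_y(B(x,r)) : y=\pm1,\ x\in S_y\}.$$
A level $\tau\in(0,1]$ is *admissible* for $\lambda\in(0,1]$ if $\tau\,\mathbb P(|\eta(X)|<\tau)\le\lambda$.

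Under Assumption 3, $m(r)>0$ for every $r>0$. Indeed, finitely many balls of radius $r/2$ centered in $S_y$ cover $S_y$. Each has positive $\nu_y$-measure, and every $B(x,r)$ with $x\in S_y$ contains one of them. The level $\tau=\lambda$ is always admissible. We also write
$$\ell=\log(e/\lambda),\qquad \Phi(\lambda)=1+\int_\lambda^1u^{-D/s}\,du .$$
The function $\Phi$ is bounded when $s>D$.

### 2.1 Local Calibration for the Hinge Loss

In this subsection, Assumption 3 holds, $\lambda\le1$, $\sigma=1$, and the test point is the origin. We consider two settings, where $C_0$ is a sufficiently large constant.

- **(M)** The kernel is Matérn of order $s$, $\delta\ge1$, and $\Lambda=C_0$.
- **(G)** The kernel is Gaussian, $\delta\ge C_0\sqrt\ell$, and $\Lambda=C_0\sqrt\ell$. Here we set $s=D+1$.

Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$, and let
$$w(x)=\prod_{j=1}^D\frac1{\cosh(x_j/\Lambda)} .$$

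**Lemma 1 (Local energy inequality).** There is a deterministic measurable $f^\circ:\mathbb R^D\to[-1,1]$, equal to $y$ on $S_y$, with the following property. Write $\psi_g=w^2(f^\circ-\pi g)$. For every sample, there is a function $g$ with $\|g-g_n\|_\infty\le1/4$ and
$$P_n[Y\psi_g(X)]+c\lambda\|wg\|_s^2\le C\lambda\Lambda^D .$$
In setting (M), the requirement $\delta\ge1$ can be dropped if $C$ is allowed to depend on $\delta$.

For a fixed $g$, the first term has mean $\mathbb E|\eta\psi_g|$, which is a weighted excess hinge risk. The next lemma compares the two uniformly.

**Lemma 2 (Lower deviations).** Let $\tau$ be admissible for $\lambda$, and let $N=n\lambda\tau$. With probability at least $1-e^{-N}$, every $g$ with $wg\in H^s$ satisfies
$$P_n[Y\psi_g(X)]\ge\tfrac12\mathbb E|\eta\psi_g|-C\lambda-C\lambda\,\frac{\Lambda^D\Phi(\lambda)}{N}\big(1+\|wg\|_s^2\big).$$

Together, the lemmas bound the probability of a mistake at one point.

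**Proposition 1.** If $\tau$ is admissible for $\lambda$ and $\nu_y(B(0,c\Lambda^{-D/2}))\ge C\lambda\Lambda^D$, then
$$\mathbb P(yg_n(0)\le0)\le\exp\big(C\Lambda^D\Phi(\lambda)-n\lambda\tau\big).$$

### 2.2 Separation Is Sufficient and Necessary

Rescaling Proposition 1 and integrating over the test point gives the main result.

**Theorem 1 (Exponential rates under separation).** There are constants $\kappa\in(0,1)$ and $C$, depending only on $K$ and $D$, such that the following holds under Assumption 3, for all $n\ge1$, all $\lambda\in(0,1]$ and every admissible $\tau$.

**(a)** For a Matérn kernel, if $\sigma\le\delta$ and $\lambda\le\kappa\,m(\kappa\sigma)$, then
$$\mathbb E\,\mathcal E(g_n)\le\exp\big(C\Phi(\lambda)-n\lambda\tau\big).$$
The same holds for $\sigma>\delta$, with $\kappa$ and $C$ depending also on $\sigma/\delta$.

**(b)** For the Gaussian kernel, if $\sigma\le\kappa\delta\ell^{-1/2}$ and $\lambda\le\kappa\ell^{-D/2}m(\kappa\sigma\ell^{-D/4})$, then
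$$\mathbb E\,\mathcal E(g_n)\le\exp\big(C\ell^{D/2}-n\lambda\tau\big).$$

Since $\mathcal E\le1$, both bounds imply one of the form $2e^{-c'n}$ with $c'>0$. For $s>D$, part (a) reads $\mathbb E\,\mathcal E(g_n)\le Ce^{-n\lambda\tau}$. There is no additional factor for the diameter of the classes or for the size of their boundaries.

For Matérn kernels, separation is the exact condition.

**Theorem 2 (Dichotomy).** Fix a Matérn kernel and any $\sigma>0$, and suppose that $S_1$ and $S_{-1}$ are bounded.

- If $S_1\cap S_{-1}=\emptyset$, then for every sufficiently small $\lambda>0$ there is $c'>0$ such that $\mathbb E\,\mathcal E(g_n)\le2e^{-c'n}$ for all $n$.
- If $S_1\cap S_{-1}\neq\emptyset$, then $\lim_n n^{-1}\log\mathbb E\,\mathcal E(g_n)=0$ for every $\lambda>0$.

The second case holds however quickly the density and $\eta$ vanish near the points of contact.

### 2.3 The Optimal Exponent

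Fix $p,d,r_0>0$, $c_0\ge1$, and $c_1>0$ with $c_1r_0^d\le4^{-d-1}(1-2^{-d})$. The last inequality leaves enough mass for the lower bound construction. Let $\mathcal P(\delta)$ be the set of distributions that satisfy Assumptions 1, 2 and 3 with these parameters. Let $\mathcal P_0(\delta)$ be the subset on which $\mathbb P(\eta(X)=0)=0$. In this subsection, constants may also depend on $p,d,r_0,c_0,c_1$.

**Theorem 3 (Minimax exponent).** Let $a=d(p+1)/p$, and let $(\mathcal Q,\gamma)$ be either
$$\Big(\mathcal P(\delta),\ \frac{2d(p+1)}p\Big)\qquad\text{or}\qquad\Big(\mathcal P_0(\delta),\ \frac{d(p+2)}p\Big).$$
Let $g_n$ be the Matérn SVM of order $s>D$, with $\sigma=\delta$ and with $\lambda$ a sufficiently small constant times $\delta^a$. For all sufficiently small $\delta$ and all $n\ge1$,
$$c\,\delta^a e^{-Cn\delta^\gamma}\le\inf_{\hat f}\sup_{\rho\in\mathcal Q}\mathbb E\,\mathcal E(\hat f)\le\sup_{\rho\in\mathcal Q}\mathbb E\,\mathcal E(g_n)\le Ce^{-cn\delta^\gamma},$$
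where the infimum is over all learning rules. For $D/2<s\le D$, the upper bound holds with the same exponent and with prefactor $e^{C\Phi(\lambda)}$.

In particular, reaching an accuracy $\varepsilon\le\delta^{2a}$ over $\mathcal Q$ requires of order $\delta^{-\gamma}\log(1/\varepsilon)$ samples, and this many suffice for the SVM with $s>D$. On $\mathcal P_0(\delta)$ the exponent has order $\lambda^{(p+2)/(p+1)}$. The same power governs the optimal deviation bounds of Kerkyacharian et al. (2014).

**Corollary 1 (Gaussian kernel).** In the setting of Theorem 3, there are $\sigma$ and $\lambda$, independent of $n$, such that the Gaussian SVM satisfies
$$\sup_{\rho\in\mathcal Q}\mathbb E\,\mathcal E(g_n)\le\exp\Big(C\log^{D/2}(1/\delta)-\frac{c\,n\delta^\gamma}{\log^{C}(1/\delta)}\Big).$$

Cabannes and Vigogna (2023) use the Gaussian kernel in their experiments, but verify their source condition only for the exponential kernel.

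### 2.4 Prior Assumptions and Rates

**The earlier hypotheses imply separation.** Proposition 1 of Cabannes and Vigogna (2023) gives a threshold $T>0$ such that every $G$-Lipschitz function with excess hinge risk at most $T$ is Bayes optimal. Their source condition supplies such a function $g$ with excess hinge risk at most $T/2$. The hinge loss is 1-Lipschitz, so $g\pm T/2$ are also Bayes optimal. Hence $yg\ge T/2$ on $S_y$, and the classes are at distance at least $T/G$. Assumption 2 makes them bounded. Their three hypotheses therefore imply Assumption 3, whatever the kernel.

**The earlier exponent is polynomially smaller.** Their ball is $\{\langle\theta,\varphi(\cdot)\rangle:\|\theta\|\le M\}$, with $G=M\operatorname{Lip}(\varphi)$. Take the uniform law on a grid of mesh $\delta$ in the unit cube, split into $I\asymp\delta^{-D}$ neighboring pairs $(x_i,x_i')$ with noiseless labels $(\epsilon_i,-\epsilon_i)$. For $d=D$, $r_0\le1$ and small $c_1$, these laws belong to $\mathcal P_0(\delta)$.

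Here $T<1$, because $g=0$ is not Bayes optimal. The source condition thus requires some $g$ in the ball with hinge risk at most $1/2$, so that
$$I\le\sum_i\epsilon_i\big(g(x_i)-g(x_i')\big)\le M\Big\|\sum_i\epsilon_i\big(\varphi(x_i)-\varphi(x_i')\big)\Big\|.$$
Over random signs, the right side has mean square at most $IG^2\delta^2$. A ball that works for the whole class must therefore have $G\gtrsim\delta^{-1-D/2}$. The earlier bound then has exponent $O(\delta^{D(D+2)(p+1)/p})$, against $\delta^{D(p+2)/p}$ in Theorem 3. For $D=2$ and $p=1$, these are $\delta^{16}$ and $\delta^6$.

## 3 EXAMPLES

**No noise exponent.** Let $X$ be uniform on $[-2,-1]\cup[1,2]$, and let $\eta(x)=\operatorname{sign}(x)\,e^{-1/(|x|-1)}$. For small $t$ we have $\mathbb P(|\eta(X)|<t)=1/\log(1/t)$, so Assumption 1 fails for every $p$. Theorem 1(a) applies nonetheless. Part (b) applies too. Indeed, $m(r)\ge(r/4)e^{-2/r}$ for $r\le1$. With $\sigma=\kappa\ell^{-1/2}$, the condition in (b) follows from $\lambda\le e^{-C\ell^{3/4}}$, which holds for small $\lambda$.

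**One point of contact.** Let $X$ be uniform on $[-1,1]$, and let $\eta(x)=\operatorname{sign}(x)|x|^q$ with $q>0$. In Gaussian kernel experiments on this problem, Cabannes and Vigogna (2023) saw no exponential regime within a thousand samples. For Matérn kernels with fixed parameters, Theorem 2 shows that the rate is not exponential.

## 4 LIMITATIONS

**Which Kernels Are Covered?** We treat the penalized SVM with Matérn and Gaussian kernels on $\mathbb R^D$. The earlier theorem allows any Lipschitz feature map for which the source condition holds. We do not prove the dichotomy for the Gaussian kernel, since Theorem 1(b) requires that $m(r)$ not vanish too fast as $r\to0$.

**Can the Parameters Be Chosen from Data?** Our choices use lower bounds on $\delta$ and $m$, and Theorem 2 concerns parameters that do not vary with $n$. We do not analyze data-driven tuning, nor the dependence of the constants on the dimension.

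## 5 CONCLUSIONS

For bounded Bayes classes, a suitably regularized Matérn SVM converges exponentially fast exactly when the classes do not touch. The noise and mass conditions only determine the exponent, and under these conditions no learning rule improves on the worst-case exponent of the SVM by more than a constant factor. The localization step rests on convexity of the loss, so multiclass polyhedral losses are a natural next case.

## A PROOFS

Fourier transforms are unitary, and elements of $H^s$ are identified with their continuous representatives.

### A.1 Proof of Lemma 1

The optimality condition for (2) gives $\alpha_i\in[0,1]$ such that $-\alpha_iY_i$ is a subgradient of $L(\cdot,Y_i)$ at $g_n(X_i)$, and
$$g_n=K*\mu,\qquad \mu=\frac1{2\lambda n}\sum_i\alpha_iY_i\,\delta_{X_i},\qquad |\mu|(\mathbb R^D)\le\frac1{2\lambda}.$$
Let $f^\circ$ take values in $[-1,1]$. Clipping does not increase the hinge loss, and $L(z,y)=1-yz$ on $[-1,1]$. Hence
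$$Y_i(f^\circ-\pi g_n)(X_i)\le L(g_n(X_i),Y_i)-L(f^\circ(X_i),Y_i)\le-\alpha_iY_i(g_n-f^\circ)(X_i).$$
Multiplying by $w(X_i)^2$ and averaging gives
$$P_n[Y\psi_{g_n}]+2\lambda\int w^2(g_n-f^\circ)\,d\mu\le0.\tag{3}$$
It remains to bound the integral from below. Let $f^\sharp$ equal $y$ on the open $\delta/2$-neighborhood of $S_y$, for $y=\pm1$, and zero elsewhere.

**Setting (M).** We first show that, for $\Lambda$ large enough,
$$\big|\langle g,wu\rangle_s-\langle wg,u\rangle_s\big|\le\tfrac14\|wg\|_s\|u\|_s\qquad\text{for all }g,u\in H^s.\tag{4}$$
For $b\in\{\pm1/\Lambda\}^D$, put
$$\chi_b(x)=2^{-D}e^{b\cdot x}w(x)=\prod_j\frac{1+\tanh(b_jx_j)}2 .$$
These functions sum to one. Their derivatives of each order are bounded uniformly in $\Lambda\ge1$, as are those of $w$. They are thus uniformly bounded multipliers of $H^s$, and by density we may take $g,u\in C_c^\infty$.

Let $h=wg$, so that $g=2^{-D}\sum_be^{b\cdot x}h$. The function $\Omega(\zeta)=(1+\sum_j\zeta_j^2)^s$ is holomorphic for $|\operatorname{Im}\zeta|<1$. Assume $|b|=\sqrt D/\Lambda\le1/2$. The transforms of $h$ and $\chi_bu$ are entire and decay rapidly in horizontal strips, so shifting the contour gives
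$$\langle g,wu\rangle_s=\sum_b\langle e^{b\cdot x}h,\,e^{-b\cdot x}\chi_bu\rangle_s=\sum_b\int\Omega(\xi-ib)\,\hat h(\xi)\,\widehat{\chi_bu}(-\xi)\,d\xi .$$
With $\Omega(\xi)$ in place of $\Omega(\xi-ib)$, the sum equals $\langle h,u\rangle_s$. Moreover,
$$\frac{\Omega(\xi-ib)}{\Omega(\xi)}=\Big(1-\frac{2i\,b\cdot\xi+|b|^2}{1+|\xi|^2}\Big)^s,$$
and the fraction has modulus at most $|b|+|b|^2\le3/4$. The ratio is therefore within $C|b|$ of one. By Cauchy–Schwarz, the left side of (4) is at most $C\Lambda^{-1}\|h\|_s\|u\|_s$. This proves (4).

Let $f^\circ$ be the convolution of $f^\sharp$ with a fixed smooth probability density supported in $B(0,1/4)$. Then $f^\circ=y$ on $S_y$, and each derivative of $f^\circ$ is bounded by a constant. Since $w$ and its derivatives decay exponentially, $F:=\|wf^\circ\|_s\le C$. If $\delta<1$, we use a density supported in $B(0,\delta/4)$, and the bound on $F$ depends on $\delta$.

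Put $R=\|wg_n\|_s$ and $u=wg_n-wf^\circ$. By the reproducing property, the integral in (3) is a fixed positive multiple of $\langle g_n,wu\rangle_s$. By (4),
$$\langle g_n,wu\rangle_s\ge R^2-RF-\tfrac14R(R+F)\ge\tfrac12R^2-2F^2 .$$
The lemma follows with $g=g_n$.

**Setting (G).** Multiplication by $w$ does not preserve the Gaussian space. We therefore truncate its holomorphic description (Steinwart et al., 2006) to a strip.

Let $T=\Lambda/(2D)\ge1$, let $Z$ have law $\Gamma=\mathcal N(0,\mathrm{Id}/4)$, and define
$$A(\xi)=\int_{|b|<T}e^{2b\cdot\xi}\,\Gamma(db)=e^{|\xi|^2/2}\,\mathbb P(|Z+\xi/2|<T).$$
For $|\xi|\le T$, the probability is at least $\mathbb P(|Z|<T/2)\ge\max(c,1-Ce^{-cT^2})$. For $|\xi|>T$, put $\xi_0=T\xi/|\xi|$ and tilt $\Gamma$ by $e^{2b\cdot\xi_0}$ to get
$$A(\xi)\ge e^{T^2/2}\,\mathbb E\big[e^{(2Z+\xi_0)\cdot(\xi-\xi_0)}\mathbf 1_{|Z|<T/4}\big]\ge c\,e^{T|\xi|/2}.$$
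It follows that
$$A(\xi)\ge c(1+|\xi|^2)^{D+1},\qquad\int\big|A(\xi)^{-1}-e^{-|\xi|^2/2}\big|\,d\xi\le Ce^{-cT^2}.\tag{5}$$

Let $\tilde K$ have Fourier transform $1/A$, and set $g=\tilde K*\mu$. For $C_0$ large, (5) gives $\|\tilde K-K\|_\infty\le\lambda^2/2$. Hence $\|g-g_n\|_\infty\le\lambda/4$.

By the Plancherel and Paley–Wiener theorems, the space of $\tilde K$ consists of the functions that are holomorphic on $\{|\operatorname{Im}z|<T\}$, real on $\mathbb R^D$, and have finite norm
$$\|u\|_\sim^2=(2\pi)^{-D/2}\int|\hat u|^2A=(2\pi)^{-D/2}\int_{|b|<T}\int|u(x+ib)|^2\,dx\,\Gamma(db).$$
By (5), $\|u\|_\sim\ge c\|u\|_{D+1}$. The identity $\cosh(t+iv)=\cosh t\,(\cos v+i\tanh t\sin v)$ shows that, for $|b|<T$,
$$|w(x+ib)|\le Cw(x),\qquad|\arg w(x+ib)^2|\le2\sum_j|b_j|/\Lambda\le1 .$$
In particular, $\operatorname{Re}w^2\ge|w|^2/2$ on the strip.

Let $g^\circ$ be the convolution of $f^\sharp$ with the standard normal density. It is entire and satisfies $|g^\circ(x+ib)|\le e^{|b|^2/2}$. The density of $\Gamma$ is proportional to $e^{-2|b|^2}$, so
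$$\|wg^\circ\|_\sim^2\le C\int w(x)^2dx\le C\Lambda^D.$$
On $S_y$ we have $|g^\circ-y|\le Ce^{-c\delta^2}\le\lambda$ when $C_0$ is large. Define $f^\circ=y$ on $S_y$ and $f^\circ=g^\circ$ elsewhere.

The reproducing property of $\tilde K$ and the integral formula for the norm give
$$\int w^2(g-g^\circ)\,d\mu=\langle g,w^2(g-g^\circ)\rangle_\sim\ge\tfrac12\|wg\|_\sim^2-\|wg\|_\sim\|wg^\circ\|_\sim\ge\tfrac14\|wg\|_\sim^2-C\Lambda^D .$$
The integral in (3) differs from this one by at most $(\lambda/4+\lambda)/(2\lambda)<1$. Also $\|\psi_g-\psi_{g_n}\|_\infty\le\lambda/4$. Substituting in (3) proves the lemma. ∎

### A.2 Proof of Lemma 2

We combine a bound of the variance by the mean, as in Massart and Nédélec (2006), with standard chaining and peeling. Put $\beta=D/s<2$.

**One function.** Let $y=\pm1$, and let $\phi:\mathbb R^D\to[0,1]$ vanish almost surely on $\{y\eta<0\}$. Then $\mathbb E[yY\phi]=\mathbb E|\eta\phi|$. Admissibility gives $\tau\,\mathbb E\phi\le\mathbb E|\eta\phi|+\lambda$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
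$$\log\mathbb E\,e^{-\tau yY\phi/2}\le-\frac\tau2\mathbb E|\eta\phi|+\frac{\tau^2}4\mathbb E\phi\le-\frac\tau4\big(\mathbb E|\eta\phi|-\lambda\big).$$
By Markov's inequality, with probability at least $1-e^{-t}$,
$$P_n[yY\phi]\ge\tfrac12\mathbb E|\eta\phi|-\frac\lambda2-\frac{2t}{n\tau}.\tag{6}$$

**Entropy.** On a unit cube, the unit ball of $H^s$ has a $u$-net in supremum norm of log-cardinality at most $Cu^{-\beta}$ (Birman and Solomjak, 1967). This holds for all $u>0$, because the zero function alone is a net for large $u$.

On the cube $z+[0,1)^D$, with $z\in\mathbb Z^D$, we have $w\le Cw(z)$. Approximate $h$ on this cube to precision $u/(Cw(z))$, and combine the approximations over all cubes. This gives a $u$-net of $\{wh:\|h\|_s\le R\}$ on $\mathbb R^D$ of log-cardinality at most
$$C(R/u)^\beta\sum_zw(z)^\beta\le Hu^{-\beta},\qquad H:=C\Lambda^DR^\beta .$$
For $h=wg$, the function $w^2\pi g$ is $wh$ clipped to $[-w^2,w^2]$. The same entropy bound therefore holds for each class
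$$\mathcal F_y=\{(y\psi_g)_+:\|wg\|_s\le R\}.$$
Almost surely, $y\eta(X)>0$ implies $X\in S_y$. Hence $\eta\psi_g\ge0$ almost surely. The members of $\mathcal F_y$ thus vanish almost surely on $\{y\eta<0\}$, and they take values in $[0,2]$.

**Chaining from below.** Let $R\ge1$ and $J=\lceil\log_2(1/\lambda)\rceil$. For $\phi\in\mathcal F_y$ and $0\le j\le J$, choose $q_j$ in a fixed $2^{-j}$-net with $\|q_j-\phi\|_\infty\le2^{-j}$. Set
$$\phi_{-1}=0,\qquad\phi_j=\max(\phi_{j-1},\,q_j-2^{-j}).$$
Then $0\le\phi_{j-1}\le\phi_j\le\phi$ and $\phi-\phi_j\le2^{1-j}$. Each function $2^{j-2}(\phi_j-\phi_{j-1})$ therefore satisfies the hypotheses of (6). As $\phi$ varies, there are at most $\exp(\sum_{i\le j}H2^{i\beta})\le\exp(C'H2^{j\beta})$ such functions.

Apply (6) to all of them, for both values of $y$, with $t$ replaced by $t_j=t+C'H2^{j\beta}+j+2$. The total failure probability is at most $2\sum_je^{-t-j-2}\le e^{-t}$. Multiply the inequalities by $2^{2-j}$ and sum over $j$. We have
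$$\sum_{j\le J}2^{j(\beta-1)}\le C\Phi(\lambda),\qquad0\le\phi-\phi_J\le2\lambda,\qquad Y\psi_g=\sum_yyY(y\psi_g)_+ .$$
Hence, with probability at least $1-e^{-t}$, every $g$ with $\|wg\|_s\le R$ satisfies
$$P_n[Y\psi_g]\ge\tfrac12\mathbb E|\eta\psi_g|-C\lambda-C\,\frac{\Lambda^DR^\beta\Phi(\lambda)+t}{n\tau}.$$

**Peeling.** Use this bound with $R=2^k$ and $t=N+k+1$, for all $k\ge0$. The failure probabilities sum to less than $e^{-N}$. Given $g$, take the least $k$ with $2^k\ge\|wg\|_s$. Both $2^{k\beta}$ and $k+1$ are at most $4^k\le4(1+\|wg\|_s^2)$. Since $1/(n\tau)=\lambda/N$, the lemma follows. ∎

### A.3 Proof of Proposition 1

Let $C_1$ be a large constant. If $N=n\lambda\tau<C_1\Lambda^D\Phi(\lambda)$, the claimed bound exceeds one once $C\ge C_1$.

Otherwise, work on the event of Lemma 2, with $g$ from Lemma 1. For $C_1$ large, the coefficient of $\|wg\|_s^2$ in Lemma 2 is at most half of the coefficient in Lemma 1. Combining the lemmas gives
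$$\mathbb E|\eta\psi_g|+\lambda\|wg\|_s^2\le C_2\lambda\Lambda^D .\tag{7}$$

On $B(0,1)$, the function $1/w$ and its gradient are bounded uniformly in $\Lambda\ge1$. By the Sobolev embedding,
$$|g(x)-g(0)|\le C\Lambda^{D/2}|x|^\alpha\qquad\text{for }|x|\le1,$$
with some $\alpha>0$. In setting (M), $\Lambda$ is a constant. In setting (G), we can take $\alpha=1$, since $s>D/2+1$. In both settings, $|g-g(0)|\le1/4$ on $B=B(0,c\Lambda^{-D/2})$ for a small enough $c$.

Suppose that $yg_n(0)\le0$. Then $yg\le1/2$ on $B$. On $B\cap S_y$ this gives $|\psi_g|=w^2(1-y\pi g)\ge c_3$, for a constant $c_3>0$. Thus $\mathbb E|\eta\psi_g|\ge c_3\nu_y(B)$. This contradicts (7) when $\nu_y(B)>(C_2/c_3)\lambda\Lambda^D$. So $yg_n(0)>0$ with probability at least $1-e^{-N}$. ∎

### A.4 Proof of Theorem 1

Fix $y$ and $x_0\in S_y$. The map $x\mapsto(x-x_0)/\sigma$ turns (2) into the SVM with bandwidth one and the same $\lambda$. It replaces $\delta$ by $\delta/\sigma$ and preserves admissibility.

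For $\kappa$ small, the conditions in (a) and (b) place us in settings (M) and (G) respectively, and imply the hypothesis of Proposition 1. For $\sigma>\delta$ in (a), we use the last sentence of Lemma 1. The quantity $\Lambda^D\Phi(\lambda)$ is at most $C\Phi(\lambda)$ in (M), and at most $C\ell^{D/2}$ in (G). So $\mathbb P(yg_n(x_0)\le0)$ obeys the stated bound, uniformly in $x_0$. By (1) and Fubini's theorem,
$$\mathbb E\,\mathcal E(g_n)\le\sum_y\int_{S_y}\mathbb P(yg_n(x_0)\le0)\,\nu_y(dx_0).$$
The measure $\nu_1+\nu_{-1}$ has mass at most one, which concludes the proof. ∎

### A.5 Proof of Theorem 2

Disjoint compact sets are at positive distance. The first claim thus follows from Theorem 1(a) with $\tau=\lambda$.

For the second claim, let $x_0\in S_1\cap S_{-1}$. Norms and inner products are those of $\mathcal H$, and $k_x=K((\cdot-x)/\sigma)$. Note that $\|g\|_\infty\le\|g\|$. For a law $Q$, let $g_Q$ minimize
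$$F_Q(g)=\mathbb E_QL(g(X),Y)+\lambda\|g\|^2 .$$
Strong convexity gives $F_Q(g)-F_Q(g_Q)\ge\lambda\|g-g_Q\|^2$.

**Step 1: for every $\varepsilon>0$, there is a law $Q\le e^\varepsilon\rho$ with $g_Q(x_0)\ne0$.** If $g_\rho(x_0)\neq0$, take $Q=\rho$. Otherwise, choose:

- an open ball $U$ around $x_0$ on which $|g_\rho|\le1/2$;
- a function $\phi\in C_c^\infty(U)\subset\mathcal H$ equal to one near $x_0$;
- a ball $B\subset U$ around $x_0$ on which $\phi=1$ and $\|k_x-k_{x_0}\|\le1/(2\|\phi\|)$.

Since $\rho(B\times\{y\})\ge\nu_y(B)>0$, the conditional laws $\rho_y=\rho(\cdot\mid X\in B,\,Y=y)$ are defined. Put
$$Q=\rho+\frac t2(\rho_1-\rho_{-1}),\qquad b=\frac12\big(\mathbb E_{\rho_1}k_X+\mathbb E_{\rho_{-1}}k_X\big),\qquad u=g_Q-g_\rho .$$
For small $t\in(0,\lambda/2)$, $Q$ is a probability law with $Q\le e^\varepsilon\rho$. Adding the two strong convexity inequalities, and using that $L$ is 1-Lipschitz, gives
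$$2\lambda\|u\|^2\le(F_Q-F_\rho)(g_\rho)-(F_Q-F_\rho)(g_Q)\le t\|u\| .$$
Hence $\|u\|\le1/4$, and both minimizers take values in $[-3/4,3/4]$ on $U$. The hinge loss is linear on this range, so the middle expression equals $t\langle b,u\rangle$.

For the same reason, both objectives are differentiable at their minimizers in the direction $\phi$. This gives $2\lambda\langle g_\rho,\phi\rangle=\mathbb E_\rho[Y\phi]$ and $2\lambda\langle g_Q,\phi\rangle=\mathbb E_\rho[Y\phi]+t$. Therefore $\|u\|\ge t/(2\lambda\|\phi\|)$, and
$$g_Q(x_0)=\langle k_{x_0},u\rangle\ge\langle b,u\rangle-\frac{\|u\|}{2\|\phi\|}\ge\frac{2\lambda\|u\|^2}t-\frac{\|u\|}{2\|\phi\|}\ge\frac{\|u\|}{2\|\phi\|}>0 .$$

**Step 2: change of measure.** Both $g_n$ and $g_Q$ have norm at most $\lambda^{-1/2}$, so
$$\lambda\|g_n-g_Q\|^2\le2\sup_{\|g\|\le\lambda^{-1/2}}\big|(P_n-\mathbb E_Q)L(g(X),Y)\big| .$$
For samples drawn from $Q$, the right side has mean $O(n^{-1/2})$ by the Rademacher bound for kernel balls (Bartlett and Mendelson, 2002). Thus $\|g_n-g_Q\|_\infty\to0$ in probability under $Q$.

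Let $y=-\operatorname{sign}g_Q(x_0)$, and let $B'$ be a ball around $x_0$ on which $yg_Q\le-|g_Q(x_0)|/2$. The event $A_n=\{yg_n<0\text{ on }B'\}$ satisfies $Q^{\otimes n}(A_n)\to1$. On $A_n$, the excess risk for $\rho$ is at least $\nu_y(B')$, which is positive because $x_0\in S_y$. Under $\rho$, therefore,
$$1\ge\mathbb E\,\mathcal E(g_n)\ge\nu_y(B')\,e^{-\varepsilon n}\,Q^{\otimes n}(A_n).$$
Take logarithms, divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Let $x\in S_y$ and $r\le r_0$. Since $S_y$ lies in the closure of $\mathcal X_y$, Assumption 2 shows that $\mathcal X_y\cap B(x,r)$ has mass at least $v=c_1(r/2)^d$. By Assumption 1, the part of this set where $|\eta|<(v/(2c_0))^{1/p}$ has mass at most $v/2$. Hence
$$m(r)\ge\frac v2\Big(\frac v{2c_0}\Big)^{1/p}=c\,r^a .\tag{8}$$
Theorem 1(a) therefore applies with $\sigma=\delta$ and $\lambda$ a small multiple of $\delta^a$. On $\mathcal P(\delta)$, take $\tau=\lambda$. On $\mathcal P_0(\delta)$, the level $\tau=(\lambda/c_0)^{1/(p+1)}$ is admissible. In both cases $\lambda\tau\ge c\delta^\gamma$.

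**Construction for the lower bound.** We work on a line in $\mathbb R^D$. Put $v=c_1(4\delta)^d$ and $t=v^{1/p}$. Take $\delta$ small enough that $2\delta\le r_0$, $v\le1/4$ and $t\le1/2$. Let $b=1$ for $\mathcal P_0(\delta)$, and $b=\lfloor1/(2v)\rfloor\ge1/(4v)$ for $\mathcal P(\delta)$. Fix a large integer $I$. The marginal has two parts.

- *Anchors.* For each $j\ge1$ with $2^j\delta\le r_0$, place atoms at $\pm2^j\delta$, each of mass $c_1(2^{j+2}\delta)^d$, with $\eta=\pm1$ respectively. Their total mass is at most $2c_1(4r_0)^d/(1-2^{-d})\le1/2$.
- *Cloud.* Place $I$ blocks of $b$ distinct atoms in $[-h/2,h/2]$, where $0<h\le\delta$ and $c_1h^d\le v/I$. Each atom has mass $v/I$, so the total is $bv\le1/2$.

Any remaining mass is added to one anchor. Let $\omega$ select one *active* atom in each block. For $y=\pm1$, the law $\rho_{y,\omega}$ has $\eta=yt$ on the active atoms and $\eta=0$ on the rest of the cloud.

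These laws belong to $\mathcal Q$. The classes are at distance at least $\delta$, and $\eta(X)\ne0$ when $b=1$. Assumption 1 holds because the active atoms have total mass $v=t^p$ and $c_0\ge1$. For Assumption 2, let $r\le r_0$.

- At an anchor of index $j$, its own mass suffices when $r\le2^{j+2}\delta$.
- At an active atom, its own mass suffices when $r\le h$. The total active mass suffices when $h<r\le4\delta$.
- In the remaining cases, choose $i\ge1$ with $2^{i+1}\delta<r\le2^{i+2}\delta$. The ball contains the anchor of index $i$ in the same class, whose mass is at least $c_1r^d$.

**Reduction to two laws.** Let $\bar\rho_y$ have the same marginal and the same anchors, with $\eta=yt/b$ on the whole cloud. All the laws $\rho_{y,\omega}$ and $\bar\rho_y$ have Bayes risk $(bv-vt)/2$.

Draw $\omega$ uniformly, and then draw $n$ training points and one test point from $\rho_{y,\omega}$. With probability at least $1-(n+1)^2/I$, no two inputs fall in the same block. Given such inputs, the labels have the same joint law as under $\bar\rho_y$. So every rule $\hat f$ satisfies
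$$\sup_{\rho\in\mathcal Q}\mathbb E\,\mathcal E(\hat f)\ge\frac12\sum_y\ \sum_{x\in\text{cloud}}\frac vI\cdot\frac tb\cdot\bar\rho_y^{\otimes n}\big(\hat f(x)\ne y\big)-\frac{(n+1)^2}I .$$

With $u=t/b\le1/2$,
$$\mathrm{KL}(\bar\rho_1\|\bar\rho_{-1})=bv\,u\log\frac{1+u}{1-u}\le\frac{3vt^2}b .$$
The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$ (see Tsybakov, 2009, Chapter 2). Apply it at each of the $bI$ cloud atoms, and let $I\to\infty$. This yields
$$\sup_{\rho\in\mathcal Q}\mathbb E\,\mathcal E(\hat f)\ge\frac{vt}4\exp\Big(-\frac{3nvt^2}b\Big).$$
Here $vt=c\delta^a$. For $b=1$, we have $vt^2=C\delta^{d(p+2)/p}$. For $b\ge1/(4v)$, we have $vt^2/b\le4v^2t^2=C\delta^{2a}$. ∎

### A.7 Proof of Corollary 1

Take $\sigma=\kappa\delta\ell^{-1/2}$. By (8), the second condition of Theorem 1(b) follows from $\lambda\ell^{q}\le c\delta^a$, where $q=D/2+a(D+2)/4$. This holds for $\lambda=c'\delta^a\log^{-q}(1/\delta)$ with $c'$ small enough, and then $\ell\le C\log(1/\delta)$. Choosing $\tau$ as in Section A.6 gives the result. ∎
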